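# The Universality Threshold for Order Patterns in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random points of $\mathbb R^d$ are needed before every order pattern of $k$ points occurs among them. As $d\to\infty$, the threshold is asymptotic to $(k!)^{d/k}((d-1)\ln k!)^{1/k}$, uniformly over all $k\ge2$. The case $k=2$ is Pan's antichain-direction threshold. It follows that the counting bound $(k!)^{d/k}$ for the smallest $d$-dimensional superpattern is asymptotically attained whenever $k/\ln d\to\infty$. For $k\ge d^2$ the minimum size is $(1+O(d^{-1}\ln^2d))(k/e)^d$. In each fixed dimension it exceeds $(k/e)^d$ by a constant factor. Thus Arratia's superpattern conjecture fails in every dimension $d\ge2$ but holds in the high-dimensional limit. The main tool is a random embedding in which a few coordinates cancel the density fluctuations of all the others.

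**Keywords:** superpatterns, random orders, multidimensional permutations, sharp thresholds, Janson's inequality

## 1 Results and scope

Pan (2026) asked when the pairs of a point set realise every orthant direction. He found the threshold for random points and compared it with the counting bound. We study both questions for $k$-subsets. These have $(k!)^{d-1}$ possible order patterns, and a set containing all of them is called *$k$-universal*, or a *superpattern*. By counting, such a set has at least $(k!)^{d/k}$ points.

**Random samples.** Theorem 6.1 shows that, as $d\to\infty$, a random sample becomes $k$-universal at size
$$(1+o(1))\,(k!)^{d/k}\big((d-1)\ln k!\big)^{1/k}.$$
No relation between $k$ and $d$ is assumed. For $k\le d^{2/5}$ we also obtain the limit law in the critical window.

**Minimum sizes.** When $k/\ln d\to\infty$, the last factor tends to one, so random samples are asymptotically smallest among all superpatterns (Corollary 7.1). The assumption $d\to\infty$ cannot be removed (Theorem 7.2).

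**Earlier work.** For $d=2$, Arratia (1999) conjectured that the counting bound $(1+o(1))k^2/e^2$ is attained. Chroman et al. (2021) disproved this. Miller (2009) constructed superpatterns of size $(k^2+k)/2$, and He and Kwan (2020) showed that $O(k^2\ln\ln k)$ random points suffice. For induced-universal graphs the counting bound is asymptotically correct (Alon, 2017), although exceptional graphs must be added to the random construction separately. Here no pattern is exceptional.

Our patterns are the $d$-permutations of Bonichon and Morel (2022). For long patterns in general dimension, the only upper bound on the minimum size that we know is the grid bound $k^d$, which is about $e^d$ times the counting bound. For the increasing pattern alone, the estimate of Bollobás and Winkler (1988) shows that $O(\sqrt d)(k/e)^d$ random points suffice as $k\to\infty$. Kitaev and Qiu (2024) treat consecutive containment, and Pavez-Signé et al. (2020) treat arrays and Latin-square-type permutations. These are different problems.

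**Method and credit.** We adapt the Laplace-transform argument of Janson (1990) and estimate overlaps by fractional moments, as in random coding (Gallager, 1965). Choosing a law on copies with small marginals is the idea behind spread measures (Frankston et al., 2021). The general threshold theorem for such measures loses a factor of order $\ln k$. The new ingredient is the law constructed in Section 5, for which the loss is $1+o(1)$.

**Exclusions.** We do not determine the minimum size when $k=O(\ln d)$, or the limiting constant in any fixed dimension.

## 2 Setting and notation

Let $d,k\ge2$. A *$k$-pattern* is a tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $[k]$ with $\pi_1=\mathrm{id}$. A *copy* of $\pi$ is a tuple $(x_1,\dots,x_k)$ of points of $\mathbb R^d$ such that
$$x_{u,i}<x_{v,i}\iff\pi_i(u)<\pi_i(v)\qquad\text{for all }u,v,i.$$
Let $N^*(d,k)$ be the least size of a set containing a copy of every $k$-pattern. A small perturbation removes tied coordinates without destroying copies. Put
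$$b=b_k=(k!)^{1/k},\qquad L=(d-1)\ln k!,\qquad N_c=b^dL^{1/k}.$$
There are $e^L$ patterns and at most $N^k/k!$ subsets of size $k$ in an $N$-set. Hence $N^*(d,k)\ge b^d$. We have $b\ge\sqrt2$ and $b\ge(k+1)/e$.

**Learning reading.** Label a $k$-subset positive if it forms a hidden target pattern. Each negative subset eliminates one candidate, so negatives alone identify the target exactly when all other patterns occur. For $k=2$ this is Pan's comparability feedback, and a 2-universal set is one with no antichain direction.

**Random model.** The sample $A_N$ consists of $N$ independent uniform points of $[0,1]^d$. Other independent continuous coordinate laws give the same patterns in distribution. Let $Z_N$ count the patterns absent from $A_N$. We write $\Pi_n$ for a Poisson process of intensity $n$ on $[0,1]^d$. With $n_\pm=N\pm N^{2/3}$, there is a coupling in which
$$\mathbb P(\Pi_{n_-}\subseteq A_N\subseteq\Pi_{n_+})=1-O(N^{-1/3}).\tag{1}$$

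**Conventions.** The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change. Subscripted constants are fixed. For $S\subseteq[k]$ we write $s=|S|$, and call $S$ *proper* if $0<s<k$. Unsubscripted vector norms are Euclidean. Except in Theorem 7.2(a), $d$ is sufficiently large.

## 3 Tools

### 3.1 A weighted Janson inequality

Let $\rho$ be a probability density on $([0,1]^d)^k$ that vanishes unless the first coordinates increase. Let $X$ have density $\rho$. Write $\rho_S$ for the density of $X_S=(X_v)_{v\in S}$, listed in increasing order of $v$. Define
$$R_s=\sum_{|S|=s}\rho_S,\qquad \Xi(x)=\sum_{\emptyset\ne S\subseteq[k]}n^{-s}R_s(x_S).$$

**Lemma 3.1 (Avoidance bound)** *The probability that $\rho$ vanishes on all $k$-tuples of distinct points of $\Pi_n$ is at most $\exp(-\mathbb E[1/\Xi(X)])$.*

**Proof** Give a tuple $y$ weight $n^{-k}\rho(y)$. Let $W$ be the total weight of the tuples in $\Pi_n$, and let $W_x$ be the increase in $W$ when the points of $x$ are added.

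A new tuple uses a nonempty subtuple $x_S$ in some set $S'$ of $s$ positions. If its weight is positive, the first coordinate determines which point takes which position. The multivariate Mecke formula therefore gives $\mathbb EW_x=\Xi(x)$ whenever $\rho(x)>0$.

Put $\Psi(t)=\mathbb Ee^{-tW}$. The Mecke formula also gives
$$-\Psi'(t)=\int\rho(x)\,\mathbb E\big[e^{-tW}e^{-tW_x}\big]\,dx.\tag{2}$$
Both exponentials are decreasing functions of $\Pi_n$, so they are positively correlated by Harris's inequality. (See Last and Penrose, 2017, Theorems 4.4 and 20.4, for these two tools.) With Jensen's inequality this gives $-\Psi'(t)/\Psi(t)\ge\mathbb Ee^{-t\Xi(X)}$. Integrate over $t>0$ and use $\Psi(\infty)=\mathbb P(W=0)$. ∎

For $0<\delta\le1$ put
$$\tau=\frac{\delta}{1+\delta},\qquad\omega_S=n^{-\tau s}\|\rho_S\|_{1+\delta}.$$
For $I\subseteq[k]$, let $\Xi_I$ be the part of $\Xi$ with $s\in I$.

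**Lemma 3.2 (Fractional overlap bound)** *For $\Lambda\ge1$,*
$$\mathbb P\big(\Xi_I(X)>1/\Lambda\big)\le\Lambda\sum_{|S|\in I}\omega_S.$$

**Proof** Subadditivity of $x^\delta$ and Minkowski's inequality give
$$\mathbb E\,\Xi_I(X)^\delta\le\sum_{s\in I}n^{-\delta s}\int R_s^{1+\delta}\le\Big(\sum_{|S|\in I}\omega_S\Big)^{1+\delta}.$$
We may assume that the last sum is at most one. Apply Markov's inequality. ∎

### 3.2 Marginals in one coordinate

Fix an order on $[k]$, which we take to be the natural one. A nonempty set $S$ divides its complement into $s+1$ *runs*, possibly empty, lying before, between and after its elements. Call their lengths $m_0,\dots,m_s$ and put
$$\ell(S)=\sum_j\ln(m_j+1)-\max_j\ln(m_j+1).$$
The number of nonempty runs is at most $1+2\ell(S)$. A set of size $s$ is determined by the index of a longest run and the lengths of the other runs. Hence, for $\sigma>1$,
$$\sum_{|S|=s}e^{-\sigma\ell(S)}\le(s+1)\zeta(\sigma)^s,\tag{3}$$
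where $\zeta$ is the Riemann zeta function.

Let $\theta\ge0$. Take independent standard exponential variables $\eta_1,\dots,\eta_k$ and independent gamma variables $G,G'$ with shapes $\theta$ and $1+\theta$ and scale one. Set
$$T=G+G'+\sum_v\eta_v,\qquad U_v=\frac{G+\eta_1+\dots+\eta_v}{T}.\tag{4}$$
For $\theta=0$ we have $G=0$, and the $U_v$ are uniform order statistics. Positive $\theta$ enlarges the two end gaps. Let $p_S$ be the density of $U_S$.

**Lemma 3.3 (One-coordinate estimate)** *There are $0<c_1<1/2$ and $C_1>0$ such that the following hold for $0\le\theta\le c_1$ and $0<\delta\le c_1$.*

(a) *Let $S$ be proper, let $u\in[-1,1]^k$ have sum zero, and put $w=\mathbf 1_S+u-\frac sk\mathbf 1$. With $\ell=\ell(S)$,*
$$\frac1\delta\ln\mathbb E\big[\big(p_S(U_S)e^{\langle w,\eta\rangle}\big)^\delta\big]\le s\ln b-c_1\Big(\ell+\frac sk+\theta\Big)+C_1\delta\big(\|u\|^2+\ell+1\big).$$

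(b) $\delta^{-1}\ln\mathbb E[p_{[k]}(U)^\delta]\le k\ln b+C_1\theta^2$.

**Proof** Put $K=k+2\theta$. Let $\tilde m_j=m_j+\theta$ for $j\in\{0,s\}$, and $\tilde m_j=m_j$ otherwise. The points $TU_v$, $v\in S$, cut $[0,T]$ into independent gamma lengths $V_j$ of shapes $\tilde m_j+1$. The Dirichlet density gives
$$p_S(U_S)=\Gamma(K+1)\prod_{j=0}^s\frac{(V_j/T)^{\tilde m_j}}{\Gamma(\tilde m_j+1)}.\tag{5}$$

*The mean.* Let $\psi=\Gamma'/\Gamma$ and $\phi(x)=\ln\Gamma(x+1)-x\psi(x+1)+x$. Then $\phi(0)=0$ and $\phi'(x)=1-x\psi'(x+1)$. The standard bounds $x^{-1}-\frac12x^{-2}\le\psi'(x+1)\le(x+\frac12)^{-1}$ give
$$\frac1{2x+1}\le\phi'(x)\le\frac1{2x}.\tag{6}$$
Since $\mathbb E\ln(V_j/T)=\psi(\tilde m_j+1)-\psi(K+1)$, equation (5) yields
$$\mu(\theta):=\mathbb E\ln p_S(U_S)=s(\psi(K+1)-1)+\phi(K)-\sum_j\phi(\tilde m_j).$$
In particular $\mu(0)=s\ln b-\sum_jg(m_j)$, where $g(m)=\phi(m)-\frac mk\phi(k)$. For $1\le m\le k$, (6) gives
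$$g(m)=m\int_m^k\frac{\phi(x)-x\phi'(x)}{x^2}\,dx\ge\frac{\ln(2m+1)-1}{2}\Big(1-\frac mk\Big)\ge c\Big(1-\frac mk\Big)\ln(m+1).$$
If $S$ is proper, a longest run has $1\le m\le k-s$, and every other run has $m\le k/2$. Hence $\mu(0)\le s\ln b-c(\ell+s/k)$.

Next,
$$\mu'(\theta)=2s\psi'(K+1)+2\phi'(K)-\phi'(m_0+\theta)-\phi'(m_s+\theta).$$
If $\ell=0$, then $m_0=0$ or $m_s=0$. Thus $\mu'(\theta)\le3s/k-\frac13\mathbf 1[\ell=0]$. If $\ell>0$, then $\ell\ge\ln2\ge\theta$. For small enough $c_1$, both cases give
$$\mu(\theta)\le s\ln b-c_1(\ell+s/k+\theta).\tag{7}$$
For $S=[k]$ we have instead $\mu'(\theta)\le2-2\phi'(\theta)\le4\theta$, so $\mu(\theta)\le k\ln b+2\theta^2$.

*The fluctuations.* Write $\kappa_Z(t)=\ln\mathbb Ee^{t(Z-\mathbb EZ)}$. Let $V$ have density $f_m(x)=x^me^{-x}/\Gamma(m+1)$, where $m\ge0$. For $|t|\le1/2$,
$$\kappa_V(t)\le(m+1)t^2,\qquad\kappa_{\ln V}(t)\le Ct^2,\qquad\kappa_{\ln f_m(V)}(t)\le2t^2.\tag{8}$$
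Indeed, the first function is $(m+1)(-t-\ln(1-t))$. The second has second derivative $\psi'(m+1+t)\le C$. The third has second derivative
$$m^2\psi'(1+(1+t)m)-\frac m{1+t}+\frac1{(1+t)^2}\le\frac1{(1+t)^2}.$$

Let $\mathcal J=\{0,s\}\cup\{j:m_j>0\}$, so that $|\mathcal J|\le3+2\ell$. For $j\notin\mathcal J$ we have $\ln f_0(V_j)=-\eta_v$, where $v$ is the $(j+1)$-th element of $S$. Let $S^\circ$ consist of the $|\mathcal J|-1$ elements of $S$ that do not arise in this way. By (5), the variable $Z=\ln p_S(U_S)+\langle w,\eta\rangle$ is a constant plus
$$\sum_{j\in\mathcal J}\ln f_{\tilde m_j}(V_j)\;-\;\frac{K-s}K\ln f_K(T)\;+\;\frac sK(G+G')\;+\;\langle y,\eta\rangle,$$
where $y=u+\mathbf 1_{S^\circ}+(s/K-s/k)\mathbf 1$. Here $\|y\|_\infty\le3$ and $\|y\|^2\le C(\|u\|^2+\ell+1)$.

Apply Hölder's inequality to these four terms. The first and last are sums of independent variables, so (8) gives $\kappa_Z(\delta)\le C\delta^2(\|u\|^2+\ell+1)$ for $\delta\le1/24$. Since $w$ has sum zero, $\mathbb EZ=\mu(\theta)$, and (7) proves (a).

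For (b), $\ln p_{[k]}(U)$ is a constant plus $\theta(\ln V_0+\ln V_k-2\ln T)$. Hölder's inequality and (8) bound its centred log-moment at $\delta$ by $C\delta^2\theta^2$. ∎

### 3.3 Why dependence between coordinates is useful

The following explanation is not used in the proofs. With independent coordinates we must take $w=0$ in Lemma 3.3, and then $\|u\|^2=s(k-s)/k$. Over all coordinates, the last error term costs order $d\delta$ per point. On the other hand, summing over $S$ by (3) calls for $d\delta$ of order $\ln d$. For long patterns these bounds lose a power of $d$ in the sample size.

Section 5 produces $w$ close to $\mathbf 1_S-\frac sk\mathbf 1$ for all $S$ with few runs. The error is then proportional to the number of runs, and the term $-c_1\ell$ pays for it.

## 4 Joint avoidance of short patterns

**Theorem 4.1 (Multiplicative estimate)** *Let $d\to\infty$ and $2\le k\le d^{2/5}$. Suppose that $\lambda=n^k/(k!)^d$ lies in $[1,d^2]$. For fixed $q$, the probability that $\Pi_n$ avoids $q$ given distinct patterns is $(1+o(1))e^{-q\lambda}$, uniformly in $k$, $n$ and the patterns.*

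**Proof** The uniform density on the copies of one pattern has value $(k!)^d$. Under it the coordinates are independent, each of the form (4) with $\theta=0$. Apply Lemma 3.3(a) with $w=0$ and $\delta=c/k$, where $c$ is small. Then $\|u\|^2\le s$, so the error term is at most $\frac12c_1(\ell+s/k)$. Since $n\ge b^d$, every proper $S$ satisfies $\omega_S\le e^{-cds/k^2}$. Consequently
$$\sum_{S\text{ proper}}\omega_S\le\big(1+e^{-cd/k^2}\big)^k-1\le d^{-20}.$$

Now let $\rho$ be the average of the $q$ uniform densities. The same bound holds by the triangle inequality. The supports are disjoint, so the term $S=[k]$ of $\Xi(X)$ equals $1/(q\lambda)$. Lemma 3.2 with $\Lambda=d^{10}$ gives
$$\mathbb E\frac1{\Xi(X)}\ge\frac{1-d^{-10}}{(q\lambda)^{-1}+d^{-10}}=q\lambda-o(1).$$
Lemma 3.1 gives the upper bound.

For the lower bound, use $W_x\ge1/(q\lambda)$ in (2). This gives $-\Psi'(t)/\Psi(t)\le e^{-t/(q\lambda)}$, and integration yields $\mathbb P(W=0)\ge e^{-q\lambda}$. ∎

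## 5 Long patterns and feedback between coordinates

### 5.1 The random embedding

Fix a pattern $\pi$, a number $\theta\in[0,c_1]$, and integers $1\le M\le k$ and $0\le r\le d/2$. Call the first $h=d-r$ coordinates *free* and the remaining ones *controllers*. If $r=0$, we take $M=k$ and $\beta=0$. If $r\ge1$, we require
$$\beta:=\frac2M\Big(\frac dr+4\ln d\Big)\le1.$$

**An averaging matrix.** For each $i\le h$, divide $[k]$ into blocks that are consecutive in the order $\pi_i$ and have sizes in $[M,2M)$. Let $P_i$ be the orthogonal projection of $\mathbb R^k$ that averages within these blocks. Put
$$H=\frac1h\sum_{i\le h}P_i.$$
This matrix is symmetric, has row sums one, and has entries in $[0,1/M]$.

Let $\ell_i(S)$ be $\ell(S)$ computed in the order $\pi_i$, and let $\bar\ell(S)$ be its average over $i\le h$. The vector $u=H\mathbf 1_S-\mathbf 1_S$ lies in $[-1,1]^k$, has sum zero, and satisfies
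$$\|u\|^2\le\frac1h\sum_{i\le h}\|P_i\mathbf 1_S-\mathbf 1_S\|^2\le\min\{s,\ M(1+2\bar\ell(S))\}.\tag{9}$$
For the last bound, only blocks meeting both $S$ and its complement contribute. Each contributes at most $M/2$, and there are at most two such blocks per nonempty run.

**The coordinates.** Take independent standard exponential variables $\eta_{v,i}$ for $v\in[k]$ and $i\in[d]$. Let $\eta_i=(\eta_{v,i})_v$, and let $\bar\eta_i$ be the average of its entries. For a free coordinate $i$, define $(Y_{v,i})_v$ by (4) in the order $\pi_i$, using $\eta_i$ and fresh gamma variables.

For the controllers, define vectors
$$\xi_i=\begin{cases}H\eta_i-\bar\eta_i\mathbf 1,&i\le h,\\ H\eta_i-\mathbf 1,&i>h,\end{cases}$$
and, for $j>h$, put
$$\ln a_{v,j}=-\sum_{i<j}\frac{\xi_{v,i}}{d-\max\{i,h\}},\qquad Y_{v,j}=\sum_{v':\,\pi_j(v')\le\pi_j(v)}a_{v',j}\eta_{v',j}.$$
Thus each $\xi_i$ is divided equally among the controllers after $i$. When $r\ge1$,
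$$\sum_{j>h}\ln a_{v,j}=-\sum_{i<d}\xi_{v,i}.\tag{10}$$
Almost surely $Y$ is a copy of $\pi$. It remains to bring its controller coordinates into $[0,1]$.

**Rescaling.** Suppose that $r\ge1$. Each $\xi_{v,i}$ has the form $\langle z,\eta_i-\mathbf 1\rangle$, with $\|z\|^2\le1/M$ and $\|z\|_\infty\le1/M\le1/2$. By (8),
$$\ln\mathbb Ea_{v,j}\le\frac1M\Big(\frac d{r^2}+\frac2{d-j+1}\Big).$$
The right sides sum over $j>h$ to at most $\beta/2$. Put $T_j=\sum_va_{v,j}\eta_{v,j}$. As $a_{v,j}$ is independent of $\eta_j$, we obtain $\mathbb E\sum_{j>h}T_j\le k(r+\beta)$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_{j>h}T_j\le k(r+\beta+1/d)\Big\}$$
has probability at least $d^{-2}$.

Let $t_j$ be the least multiple of $k/d^2$ exceeding $T_j$. On $\mathcal E$ we have $\sum_jt_j\le k(r+\beta+2/d)\le kd$. So $(t_j)_{j>h}$ takes at most $d^{3r}$ values on $\mathcal E$. By the arithmetic–geometric mean inequality, each of these satisfies
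$$\prod_{j>h}t_j\le k^re^{\beta+2/d}.\tag{11}$$
Obtain $X$ from $Y$ by dividing coordinate $j$ by $t_j$ for each $j>h$. Our embedding is $X$ conditioned on $\mathcal E$. If $r=0$, take $X=Y$ and let $\mathcal E$ be the sure event.

### 5.2 Its marginals

**Proposition 5.1 (Marginal bounds)** *The embedding has a density $\rho$. There is an absolute $0<c_2<1$ such that the following hold for $0<\delta\le c_1$, with $\gamma=d\ln b+\beta+2/d+\delta$.*

(a) $\|\rho\|_{1+\delta}\le d^2\exp\big(\tau[k\gamma+3r\ln d+C_1d\theta^2]\big)$.

(b) *If $\delta M\le c_2\theta$ or $\delta k\le c_2$, then every proper $S$ satisfies*
$$\|\rho_S\|_{1+\delta}\le d^2\exp\big(\tau[s\gamma+3r\ln d-c_2d(\bar\ell(S)+\theta)]\big).$$

**Proof** Expectations in this proof are unconditioned. Fix a nonempty $S$. For $i\le h$, let $p_{S,i}$ be the density of $Y_{S,i}=(Y_{v,i})_{v\in S}$. Define
$$Q=\prod_{i\le h}p_{S,i}(Y_{S,i})\prod_{j>h}\prod_{v\in S}a_{v,j}^{-1}e^{-\eta_{v,j}}.$$

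*Reduction to a moment of $Q$.* We claim that $\mathbb E[F(Y_S)/Q]\le\int F$ for every measurable $F\ge0$. If $r\ge1$, condition on the variables of the first $d-1$ coordinates and on $\eta_{v,d}$ for $v\notin S$. The map $(\eta_{v,d})_{v\in S}\mapsto Y_{S,d}$ is affine and triangular in the order $\pi_d$, with determinant $\prod_{v\in S}a_{v,d}$. The last factor of $Q$ is therefore the conditional density of $Y_{S,d}$. Dividing by it and taking the conditional expectation gives at most the Lebesgue integral of $F$ over that coordinate. The resulting integral depends only on the earlier coordinates of $Y_S$. Repeat for the other controllers in decreasing order, and then for the independent free coordinates. This proves the claim.

Summing over the possible values of $(t_j)$ and using (11) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}F(X_S)/Q\big]\le D\int F,\qquad D=d^{3r}\big(k^re^{\beta+2/d}\big)^s.$$
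Hölder's inequality now yields
$$\mathbb E[\mathbf 1_{\mathcal E}F(X_S)]\le\Big(D\int F^{1/\tau}\Big)^\tau(\mathbb EQ^\delta)^{\tau/\delta}.$$
The last moment is finite, as shown below. The exponent conjugate to $1/\tau$ is $1+\delta$, and $\mathbb P(\mathcal E)\ge d^{-2}$. By duality, $\rho_S$ exists and
$$\|\rho_S\|_{1+\delta}\le d^2\exp\big(\tau[\ln D+\delta^{-1}\ln\mathbb EQ^\delta]\big).\tag{12}$$

*Cancellation.* Let $u=H\mathbf 1_S-\mathbf 1_S$ and $w=H\mathbf 1_S-\frac sk\mathbf 1$. For $r\ge1$, equation (10) gives
$$\ln Q=\sum_{i\le h}\big(\ln p_{S,i}(Y_{S,i})+\langle w,\eta_i\rangle\big)+\sum_{h<j<d}\langle u,\eta_j-\mathbf 1\rangle-\langle\mathbf 1_S,\eta_d-\mathbf 1\rangle-rs.$$
For $r=0$ we have $w=0$, and only the first sum is present. Each summand depends on the variables of a single coordinate, so the summands are independent.

For proper $S$, Lemma 3.3(a), (8) and $r\le h$ give
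$$\frac1\delta\ln\mathbb EQ^\delta\le hs\ln b-rs+\delta s-c_1h\Big(\bar\ell+\frac sk+\theta\Big)+Ch\delta\big(\|u\|^2+\bar\ell+1\big).$$
Under either hypothesis of (b), (9) implies
$$\delta(\|u\|^2+\bar\ell+1)\le3c_2(\bar\ell+s/k+\theta).$$
For small $c_2$, the last two terms of the moment bound therefore total at most $-c_2d(\bar\ell+\theta)$. Substitute in (12) and use $\ln k-1\le\ln b$. This proves (b).

For $S=[k]$ we have $u=w=0$. The same calculation with Lemma 3.3(b) proves (a). ∎

### 5.3 The avoidance estimate

**Theorem 5.2 (Every long pattern appears near the counting bound)** *Let $d$ be sufficiently large and $k>d^{2/5}$. Put*
$$\varepsilon_{d,k}=\begin{cases}Cd^{-1/7}\ln^4d,&k<d^2,\\ Cd^{-1}\ln^2d,&k\ge d^2,\end{cases}$$
*with a suitable absolute constant $C$. If $n\ge b^de^{\varepsilon_{d,k}}$, then each $k$-pattern is absent from $\Pi_n$ with probability at most $e^{-2dk^2}$. Hence $\Pi_n$ is $k$-universal with probability at least $1-e^{-dk^2}$.*

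**Proof** The last statement follows from $e^L\le e^{dk^2}$. By monotonicity, it suffices to prove the first for one intensity that is at most $b^de^{\varepsilon_{d,k}}$.

*Parameters.* In both cases below we set
$$\delta=\frac{200\ln d}{c_2\theta d},\qquad \varepsilon=\beta+\frac4d+\delta+\frac{3r\ln d+C_1d\theta^2}k+\frac{100\ln d}{\sqrt k},\qquad n=b^de^\varepsilon.$$

If $k\le d^{6/7}$, take $r=0$, $M=k$ and $\theta=kd^{-1}\ln^2d$. Then $\theta=o(1)$, $\delta k=o(1)$ and $\varepsilon=O(d^{-1/7}\ln^4d)$.

If $k>d^{6/7}$, take
$$\theta=c_1\min\{1,k/d^2\}^{1/4},\qquad r=\Big\lfloor\frac{c_2\theta d}{6\ln d}\Big\rfloor,\qquad M=\Big\lfloor\frac{c_2\theta}\delta\Big\rfloor.$$
Then $\theta\ge c_1d^{-2/7}$ and $\theta^2d\le\sqrt k$. Thus $\delta=o(1)$, $1\le r\le d/2$, and $M=\Theta(\theta^2d/\ln d)$ lies in $[1,k]$. Every term of $\varepsilon$, including $\beta$, is $O(\theta^{-3}d^{-1}\ln^2d)$. This is always $O(d^{-1/7}\ln^2d)$, and it is $O(d^{-1}\ln^2d)$ for $k\ge d^2$.

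In both cases Proposition 5.1(b) applies, and $3r\ln d\le c_2d\theta/2$.

*Proper subsets.* Put $\sigma=\tau c_2d$. Then $\sigma\ge\sigma\theta\ge100\ln d$. Also $\tau\ge1/d$ and $\ln n-\gamma\ge2/d$. Proposition 5.1(b) gives
$$\omega_S\le d^{-48}\exp\big(-2s/d^2-\sigma\bar\ell(S)\big).$$
By convexity, (3) also holds with $\bar\ell$ in place of $\ell$. Since $\zeta(\sigma-2)\le e^{1/d^2}$,
$$\sum_{S\text{ proper}}e^{2\bar\ell(S)}\omega_S\le d^{-48}\sum_{s\ge1}(s+1)e^{-s/d^2}\le d^{-40}.\tag{13}$$

Put $\Lambda=8dk^2$. By Lemma 3.1, it remains to find a law on copies of the pattern for which $\mathbb P(\Xi(X)\le2/\Lambda)\ge1/2$.

*The case $k<d^2$.* Here $\Lambda\le8d^5$. By (13) and Lemma 3.2, the proper subsets contribute more than $1/\Lambda$ to $\Xi(X)$ with probability at most $1/4$.

For $S=[k]$, keep the same embedding but use the exponent $\delta'=k^{-1/2}$ and the corresponding $\tau'\ge1/(2\sqrt k)$. Proposition 5.1(a) and the choice of $\varepsilon$ give
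$$\omega_{[k]}\le d^2\exp\big(\tau'\sqrt k\,(1-100\ln d)\big)\le d^{-40}.$$
Lemma 3.2 shows that this term also exceeds $1/\Lambda$ with probability at most $1/4$.

*The case $k\ge d^2$.* Let $B=\lfloor k/d^2\rfloor$. Extend the pattern by $B$ points below all its points in every coordinate, and $B$ points above them. Apply the construction and (13) to this pattern of length $k+2B$, with the corresponding parameters and intensity. Use the marginal law of the original $k$ points.

Every nonempty set $S$ of original points is proper in the extended pattern. In each coordinate both of its end runs have length at least $B$, so $\bar\ell(S)\ge\ln(B+1)\ge\ln(k/d^2)$. By (13), the sum of $\omega_S$ over all these sets is at most $d^{-36}k^{-2}$. Lemma 3.2 gives $\mathbb P(\Xi(X)>1/\Lambda)\le1/2$.

Finally,
$$\ln b_{j+1}-\ln b_j=\frac1{j+1}\ln\frac{j+1}{b_j}\le\frac1{j+1}.$$
Hence $b_{k+2B}^d\le b_k^de^{2/d}$, and the extension costs only $2/d$ in $\varepsilon$. ∎

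## 6 The universality threshold

**Theorem 6.1 (Universality threshold)** *Let $d\to\infty$, let $k=k(d)\ge2$ be arbitrary, and fix $0<\varepsilon<1$. Recall that $N_c=(k!)^{d/k}((d-1)\ln k!)^{1/k}$.*

(a) *If $N\ge(1+\varepsilon)N_c$, then $A_N$ is $k$-universal with probability tending to one.*

(b) *If $N\le(1-\varepsilon)N_c$, then $Z_N\to\infty$ in probability.*

(c) *If $k\le d^{2/5}$ and $\binom Nk(k!)^{1-d}-L\to\alpha\in\mathbb R$, then $Z_N$ converges in distribution to $\mathrm{Poisson}(e^{-\alpha})$. In particular, the probability of universality tends to $\exp(-e^{-\alpha})$.*

**Proof** By passing to subsequences, we may treat $k>d^{2/5}$ and $k\le d^{2/5}$ separately.

In the first range $L^{1/k}\to1$. Part (a) follows from Theorem 5.2 and (1). In (b), the fraction of patterns present is at most $(N/b^d)^k\le(1-\varepsilon/2)^k$, which tends to zero.

In the second range $L=o(d^2)$. Suppose that $\lambda=n^k/(k!)^d$ satisfies $\lambda-L\to\alpha$, and let $Z$ count the patterns absent from $\Pi_n$. By Theorem 4.1, its $q$-th factorial moment is
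$$e^L(e^L-1)\cdots(e^L-q+1)\,e^{-q\lambda}(1+o(1))\longrightarrow e^{-q\alpha}.$$
Hence $Z$ converges in distribution to $\mathrm{Poisson}(e^{-\alpha})$.

In (c) we eventually have $N\ge b^d\ge2^{d/2}$. Both intensities in (1) therefore satisfy $n_\pm^k/(k!)^d=\binom Nk(k!)^{1-d}+o(1)$. The coupling transfers the limit to $Z_N$.

For each fixed $\alpha$, the intensity with $\lambda=L+\alpha$ is $(1+o(1))N_c$. Compare $A_N$ with that process using (1) and monotonicity. Letting $\alpha\to+\infty$ proves (a), and letting $\alpha\to-\infty$ proves (b). ∎

**Remark 6.2 (Negative feedback)** *Part (b) leaves many patterns absent. Thus $N_c$ is also the threshold for identifying a hidden pattern from negative subsets alone. For $k=2$, part (c) recovers Theorem 5.1(c) of Pan (2026), whose factorial-moment step we have followed.*

## 7 Minimum sizes and the counting bound

**Corollary 7.1 (The counting bound is asymptotically attained)** *If $d\to\infty$ and $k/\ln d\to\infty$, then*
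$$N^*(d,k)=(1+o(1))(k!)^{d/k}.$$
*Moreover, for all sufficiently large $d$ and all $k\ge d^2$,*
$$(k/e)^d\le N^*(d,k)\le\Big(1+\frac{C\ln^2d}d\Big)(k/e)^d.$$

**Proof** The lower bounds are the counting bound. The first upper bound follows from Theorem 6.1(a), since $L^{1/k}\to1$. The second follows from Theorem 5.2, (1) and $b^d\le(k/e)^d(ek)^{d/k}$. ∎

We next show that some excess remains in every fixed dimension. For $d=2$, part (a) below is due to Chroman et al. (2021), with a better constant. Our proof shares their observation that a typical copy has points that can be moved without changing its pattern.

**Theorem 7.2 (Fixed dimension)** *There are absolute $c,C>0$ such that the following hold for fixed $d$ and $k\to\infty$.*

(a) *For every $d\ge2$, a set containing at least half of all $k$-patterns eventually has at least $(1+e^{-Cd})(k/e)^d$ points.*

(b) *For sufficiently large $d$ and $N\ge(1+e^{-cd})(k/e)^d$, the fraction of patterns absent from $A_N$ tends to zero in probability.*

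**Proof** (a) Let the set have $N$ points and no tied coordinates. Counting gives $N\ge(k/e)^d$. Divide each coordinate order into $\lfloor k/4\rfloor$ intervals of at most $5N/k$ points. This produces at most $(k/4)^d\le N/2$ cells. Pair points within cells to obtain at least $N/4$ disjoint pairs. In each pair, call the point with larger first coordinate *upper*.

Given a sequence of points from the set, call an entry *movable* if it is upper and, in every coordinate, no other entry lies in the closed interval between it and its partner. Replacing a movable entry by its partner preserves the pattern. A copy that minimises the sum of first coordinates therefore has no movable entry.

Let $Y$ count the movable entries among $k$ independent uniform draws from the set. The number of patterns present is at most $(N^k/k!)\,\mathbb P(Y=0)$. For large $k$,
$$\mathbb EY\ge\frac k4\Big(1-\frac{5d}k\Big)^{k-1}\ge\frac k5e^{-5d}.$$

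Inserting one entry creates at most one movable entry. It destroys at most $2d$, because in each coordinate it can block only its nearest neighbour on either side. Changing one draw therefore changes $Y$ by at most $2d+1$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(Y=0)\le\exp\Big(-\frac{2(\mathbb EY)^2}{k(2d+1)^2}\Big)\le e^{-\chi_dk},\qquad\chi_d=\frac{2e^{-10d}}{25(2d+1)^2}.$$
Thus $N^k\ge\frac12(k!)^de^{\chi_dk}$, which proves (a).

(b) Choose a pattern uniformly at random, and let $\rho$ be uniform on its copies. Put $n=b^de^\varepsilon$ and $\Omega=\sum_{S\ne\emptyset}\omega_S$. This sum is invariant under relabelling, so we may compute $\mathbb E\Omega$ with all $d$ orders independent and uniform.

Fix $\delta\le c_1$ with $C_1\delta\le c_1/100$, and put $t=\tau c_1/2$ and $m=\min\{s,k-s\}$. Apply Lemma 3.3 with $\theta=0$ and $w=0$, so that $\|u\|^2\le m$. For every nonempty $S$,
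$$\omega_S\le e^{-\tau\varepsilon s}\prod_{i=1}^de^{t(m/25-\ell_i(S))}.$$
The factors in the product are independent.

Suppose that $s\le k/2$. Then $\binom ks\ge\max\{k,2^s\}$, so $(s+1)\zeta(3)^s\le\binom ks^{1/2}$ for large $k$. By (3) and Jensen's inequality, $\mathbb Ee^{-t\ell_i(S)}\le\binom ks^{-t/6}$. Each factor therefore has expectation at most $\binom ks^{-t/12}$.

Suppose that $k/2<s<k$. The number $J$ of nonempty runs is hypergeometric:
$$\mathbb P(J=j)=\binom{s+1}j\binom{m-1}{m-j}\Big/\binom km.$$
Its exponential moments are at most those of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{-tJ/2}\le((1+e^{-t/2})/2)^m\le e^{-tm/8}$. Since $\ell_i(S)\ge(J-1)/2$, each factor has expectation at most $2e^{-tm/12}$. This also holds for $s=k$.

Altogether,
$$\mathbb E\Omega\le\sum_{1\le s\le k/2}\binom ks^{1-td/12}+2^de^{-\tau\varepsilon k/2}\big(1+e^{-td/12}\big)^k.$$
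This tends to zero when $td\ge36$ and $\varepsilon=4\tau^{-1}e^{-td/12}$. If $\Omega\le1/2$, Lemmas 3.1 and 3.2, with $\Lambda=1/(2\Omega)$, bound the avoidance probability by $e^{-1/(4\Omega)}$. So the expected fraction of patterns absent from $\Pi_n$ tends to zero. Now use (1) and $b^d\sim(k/e)^d$. ∎

## 8 Remaining questions

For fixed large $d$ and $k\to\infty$, the relative excess of $N^*(d,k)$ over $(k/e)^d$ lies between $e^{-Cd}$ and $Cd^{-1}\ln^2d$. By Theorem 7.2, it is exponentially small in $d$ if only almost all patterns are required. We do not know whether a structured set can contain every pattern with exponentially small excess.

For fixed $k\ge3$, random samples need a factor of order $d^{1/k}$ more points than the counting bound. It remains to decide whether $N^*(d,k)=O_k((k!)^{d/k})$. Theorem 6.1(b) shows that the random model studied here cannot give such a bound.
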